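# Uniform Convergence for Strongly Mixing Data: Characterization and Applications

Claude

*Autonomous unpublished manuscript*

## Abstract

Uniform convergence of empirical means is the standard route to the consistency of empirical risk minimization. For independent and identically distributed (i.i.d.) data, the function classes with this property were characterized by Vapnik and Chervonenkis and by Talagrand, and Nobel and Dembo showed that the same classes work for β-mixing data. However, no characterization has been available under the weaker and widely used assumption of strong mixing (α-mixing). This paper gives one. For a fixed marginal distribution, a countable class with an integrable envelope converges uniformly along all α-mixing processes if and only if its $L^1$ bracketing numbers are finite. The criterion stays the same if the mixing coefficients must decay at any prescribed rate or, for nonatomic marginals, if the process must be a reversible Markov chain with spectral gap arbitrarily close to one. More generally, we compute the worst-case limiting deviation exactly, and it equals the worst case over all ergodic processes. We also prove a converse of the Nobel–Dembo theorem for Markov chains. As applications, we obtain necessary and sufficient conditions for the strict consistency of empirical risk minimization and for the success of interpolating classifiers.

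## 1 Introduction

Much of statistical learning theory rests on one question: when do empirical means converge to expectations uniformly over a class of functions? For i.i.d. observations the answer is complete [1, 2]. Observations from time series, simulations and dynamical systems are dependent, and their analysis usually starts from a mixing assumption.

The choice of that assumption has divided the literature. Under β-mixing, distant observations can be coupled with independent ones, and every uniform law of large numbers carries over from the i.i.d. case [3, 4]. Under α-mixing there is no such coupling on general spaces. Results in this setting typically assume bracketing or supremum-norm entropy conditions [5, 6], which are much stronger than what i.i.d. data require. To our knowledge, it has remained open whether this loss is necessary, and which classes converge uniformly under α-mixing.

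This paper settles the question for every fixed marginal distribution. Finite bracketing, the elementary sufficient condition of Blum and DeHardt [7, 8], is also necessary. Moreover, the largest limiting deviation that any ergodic process can produce is attained by a process that mixes as fast as one wishes. We also show that an α-mixing Markov chain preserves all i.i.d. uniform laws only if it is β-mixing.

We apply these results to empirical risk minimization, to interpolating classifiers and to the estimation of rare features.

## 2 Related Works

**Mixing processes.** Nobel and Dembo [3] transferred uniform laws of large numbers from i.i.d. sequences to β-mixing sequences with the same marginal. Rates were obtained in [4, 9]. Under α-mixing, Andrews and Pollard [5] proved functional limit theorems under bracketing conditions, and Steinwart and Christmann [6] derived learning rates from supremum-norm covers. Recent generalization bounds use other conditions, such as uniform control of conditional expected losses [10] or Dobrushin's condition [11]. None of these works characterizes uniform convergence under α-mixing.

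**Ergodic processes and bracketing.** Nobel [12] showed by example that the i.i.d. criteria do not characterize uniform convergence for ergodic processes. Adams and Nobel [13] proved that countable Vapnik–Chervonenkis (VC) classes converge uniformly along every ergodic process. The closest work to ours is by van Handel [14]. He showed that a separable bounded class converges uniformly under *every* marginal exactly when its bracketing numbers are finite under every marginal. His proof of necessity changes the marginal until i.i.d. sampling fails, so it does not distinguish between dependence conditions. Earlier, Stute [15] and Topsøe [16] related finite approximation to uniformity along setwise convergent measures, which need not come from a sampling process. We use the link between brackets and finite partitions found in [14–16]. The new step is to turn a failure of bracketing into a rapidly mixing process with the *given* marginal, with no loss in the size of the deviation.

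## 3 Uniform Convergence for Strongly Mixing Data: Theory

Let $\mu$ be a probability measure on a standard Borel space $\mathcal X$. Throughout, a *process* is a strictly stationary sequence $X=(X_t)_{t\in\mathbb Z}$ with $X_t\sim\mu$. Write $\mu g=\int g\,d\mu$ and $P_ng=n^{-1}\sum_{t=1}^n g(X_t)$.

We use the usual mixing coefficients [17]. Let
$$\alpha(k)=\sup\{|P(A\cap B)-P(A)P(B)| : A\in\sigma(X_t,t\le0),\ B\in\sigma(X_t,t\ge k)\}.$$
Let $\beta(k)\in[0,1]$ be the total variation distance between the joint law of $(X_t)_{t\le0}$ and $(X_t)_{t\ge k}$ and the product of their laws. Let $\rho(k)$ be the supremum of the correlations between square-integrable functions of these two sequences. The interlaced coefficient $\rho^*(k)$ is the same supremum for $(X_t)_{t\in S}$ and $(X_t)_{t\in T}$, taken also over all $S,T\subset\mathbb Z$ at distance at least $k$. We have $\alpha(k)\le\rho(k)\le\rho^*(k)$ and $\alpha(k)\le\beta(k)$. If $\alpha(k)\to0$, the process is ergodic.

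**Assumption 3.1.** The class is a nonempty countable family of measurable functions $g:\mathcal X\to\mathbb R$, all satisfying $|g|\le\Phi$ for some real-valued $\Phi$ with $\mu\Phi<\infty$.

*Remark 3.2.* Our results on uniform convergence extend by dominated convergence to a class whose members are pointwise limits of sequences from a countable subclass. Some condition of this kind is needed even for VC classes [13].

### 3.1 The Worst-Case Limit

Let $\mathcal G$ satisfy Assumption 3.1 and let $X$ be ergodic. The sums $\sup_g\sum_{t\le n}g(X_t)$ are subadditive. As observed by Steele [18], Kingman's subadditive ergodic theorem therefore gives
$$\sup_{g\in\mathcal G}P_ng\ \longrightarrow\ \Lambda(\mathcal G,X):=\inf_{m\ge1}E\sup_{g\in\mathcal G}P_mg\qquad\text{a.s. and in }L^1. \tag{1}$$
We compare this limit with a quantity that depends only on $\mathcal G$ and $\mu$:
$$U(\mathcal G)=\inf_{\mathcal G=\mathcal G_1\cup\dots\cup\mathcal G_m}\ \max_{1\le i\le m}\ \int\sup_{g\in\mathcal G_i}g\,d\mu. \tag{2}$$
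The infimum is over all finite covers of $\mathcal G$ by nonempty subclasses.

**Theorem 3.3.** *Suppose $\mathcal G$ satisfies Assumption 3.1.*

1. *Every ergodic process satisfies $\Lambda(\mathcal G,X)\le U(\mathcal G)$.*
2. *For every sequence $r(k)>0$, there is an ergodic process with $\rho^*(k)\le r(k)$ for all $k\ge1$ and $\Lambda(\mathcal G,X)=U(\mathcal G)$.*
3. *If $\mu$ is nonatomic, then for every $\lambda\in(0,1)$ there is a reversible Markov chain with $\Lambda(\mathcal G,X)=U(\mathcal G)$ whose transition operator has norm at most $\lambda$ on the mean-zero functions in $L^2(\mu)$.*

*Remark 3.4.* By (1), the processes in parts 2 and 3 satisfy $E\sup_gP_ng\ge U(\mathcal G)$ at every sample size.

### 3.2 Characterization of Uniform Convergence

For a class $\mathcal F$, let $\Delta_n(\mathcal F)=\sup_{f\in\mathcal F}|P_nf-\mu f|$. We call $\mathcal F$ *Glivenko–Cantelli* (GC) for $X$ if $\Delta_n(\mathcal F)\to0$ almost surely. We say that $\mathcal F$ has *finite bracketing numbers* if, for every $\epsilon>0$, it is covered by finitely many sets $\{f:\ell\le f\le u\}$ with $\ell,u$ integrable and $\mu(u-\ell)\le\epsilon$.

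Apply Theorem 3.3 to $\mathcal F^\pm=\{\pm(f-\mu f):f\in\mathcal F\}$. It shows that the worst-case limit of $\Delta_n(\mathcal F)$ is exactly $U(\mathcal F^\pm)$. This yields the characterization.

**Theorem 3.5.** *Suppose $\mathcal F$ satisfies Assumption 3.1. Fix a positive sequence $r(k)\to0$ and $\lambda\in(0,1)$. The following are equivalent.*

1. *$\mathcal F$ has finite bracketing numbers.*
2. *$\mathcal F$ is GC for every ergodic process.*
3. *$\mathcal F$ is GC for every process with $\alpha(k)\le r(k)$ for all $k$.*
4. *$\mathcal F$ is GC for every process with $\rho^*(k)\le r(k)$ for all $k$.*

*If $\mu$ is nonatomic, they are also equivalent to:*

5. *$\mathcal F$ is GC for every reversible Markov chain whose transition operator has norm at most $\lambda$ on mean-zero functions.*

*Remark 3.6.* The Nobel–Dembo theorem [3] states that a class satisfying Assumption 3.1 which is GC for the i.i.d. process is GC for every process with $\beta(k)\to0$. The classical mixing conditions therefore fall into two groups. For β-mixing, and for the stronger φ- and ψ-mixing, the criterion is the i.i.d. one. For α-, ρ- and ρ\*-mixing, the criterion is finite bracketing. Section 5.3 shows that the two criteria differ.

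### 3.3 Markov Chains That Preserve Uniform Convergence

Theorem 3.5 fixes the class and varies the process. The next theorem fixes the process and varies the class.

**Theorem 3.7.** *Let $X$ be a Markov chain with $\alpha(k)\to0$. Every class that satisfies Assumption 3.1 and is GC for the i.i.d. process is GC for $X$ if and only if $\beta(k)\to0$. If $\beta(k)\not\to0$, there is a countable class of indicators that is GC for the i.i.d. process but has $\Delta_n=1$ for all $n$ along $X$, almost surely.*

*Remark 3.8.* The proof shows that an α-mixing chain is β-mixing whenever $\mu$ has an atom. This is why the Markov statements in Theorems 3.3 and 3.5 require a nonatomic marginal.

## 4 Construction

We outline the construction behind Theorem 3.3 for a bounded class and a nonatomic marginal. Full proofs are in Appendices A and B.

- **Coding.** Construct finite-valued functions $\xi_1,\xi_2,\ldots$ on $\mathcal X$, called digits, that are independent under $\mu$. Digit $l$ is nonzero with probability of order $1/l$. For each nonzero value $a$, some $g\in\mathcal G$ has conditional mean at least $U(\mathcal G)-O(1/l)$ given $\xi_l=a$.
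- **Holding.** Let the digits evolve independently of each other. Each is nearly independent over time, but holds its value during times $1,\dots,n$ with a small probability that does not depend on $l$.
- **Decoding.** Draw $X_t$ from $\mu$ conditioned on the digits at time $t$.

Since $\sum_l1/l=\infty$, infinitely many digits are held at a nonzero value throughout any finite sample. Each of them identifies a function whose empirical mean is large in expectation. Maximal correlations do not accumulate over independent components, so the whole process mixes as fast as a single digit.

## 5 Applications

### 5.1 Empirical Risk Minimization

Let $\mathcal F$ be a class of loss functions and let $\mathcal F_c=\{f\in\mathcal F:\mu f\ge c\}$. Following Vapnik [19], empirical risk minimization (ERM) is *strictly consistent* if
$$\inf_{f\in\mathcal F_c}P_nf\to\inf_{f\in\mathcal F_c}\mu f$$
in probability whenever $\mathcal F_c\ne\emptyset$. We say that $\mathcal F$ has *finite lower brackets* if, for every $\epsilon>0$, there are integrable $\ell_1,\dots,\ell_m$ such that each $f\in\mathcal F$ satisfies $\ell_i\le f$ and $\mu(f-\ell_i)\le\epsilon$ for some $i$.

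**Corollary 5.1.** *Suppose $\mathcal F$ satisfies Assumption 3.1. Take any of the families of processes in Theorem 3.5, with $\mu$ nonatomic in the Markov case. ERM is strictly consistent for every process in the family if and only if $\mathcal F$ has finite lower brackets.*

Finite one-sided approximation is the device in Wald's consistency proof for maximum likelihood [20]. Corollary 5.1 shows that under α-mixing, strict consistency cannot be obtained from any weaker condition on the class.

### 5.2 Interpolating Classifiers

The same effect occurs with noiseless labels. Let $\mathcal H$ be a countable class of binary classifiers and $h^*$ a target. Suppose $\mathcal H_c=\{h\in\mathcal H:\mu(h\ne h^*)\ge c\}$ is nonempty.

**Corollary 5.2.** *Exactly one of the following holds.*

1. *There are finitely many sets of positive measure such that each $h\in\mathcal H_c$ is wrong at every point of one of them. In this case, along every ergodic process, almost surely no member of $\mathcal H_c$ fits the labeled sample once $n$ is large.*
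2. *For every positive sequence $r$, there is an ergodic process with $\rho^*\le r$ along which, almost surely and for every $n$, some $h\in\mathcal H_c$ agrees with $h^*$ on $X_1,\dots,X_n$.*

### 5.3 Rare Features

Let $\mathcal X=\{0,1\}^{\mathbb N}$, let $\mu$ be the product of Bernoulli$(p_j)$ laws with $p_j\to0$, and let $\mathcal F$ consist of the coordinates $x_j$. For i.i.d. data this is the local Glivenko–Cantelli problem [21]. There, uniform convergence holds exactly when $\sum_jp_j^m<\infty$ for some integer $m$. Sufficiency follows from
$$E\sup_{j>J}(P_nx_j)^m\le m^2/n+\sum_{j>J}p_j^m.$$
If all these series diverge, the Borel–Cantelli lemma gives $\Delta_n=1$.

Under α-mixing, only $m=1$ suffices. If $\sum_jp_j<\infty$, cover $\mathcal F^\pm$ by singletons for $j\le J$ and one remaining subclass. This gives $U(\mathcal F^\pm)\le2\sum_{j>J}p_j\to0$. If $\sum_jp_j=\infty$, every finite cover has a subclass containing $x_j-p_j$ for a set of indices with divergent sum. The supremum over that subclass is one almost everywhere, so $U(\mathcal F^\pm)=1$.

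**Table 1.** Worst-case limit of $\Delta_n$ for rare features.

| $p_j$ | i.i.d. or β-mixing | α-mixing at any rate |
|---|---|---|
| $(j+1)^{-a}$, $a>1$ | 0 | 0 |
| $(j+1)^{-a}$, $0<a\le1$ | 0 | 1 |
| $1/\log(j+2)$ | 1 | 1 |

In the middle row, a worst-case chain is explicit: each feature keeps its value with probability $\lambda$ and is redrawn otherwise. Thus vanishing i.i.d. Rademacher complexity and exponential α-mixing together do not imply uniform convergence.

## 6 Discussion

We have characterized uniform convergence under α-mixing for every fixed marginal and computed the worst-case limiting deviation. For this question, no rate of α-, ρ- or ρ\*-mixing is more useful than ergodicity. An analysis that goes beyond finite bracketing must therefore assume more about the process. For an α-mixing Markov chain, β-mixing is exactly what is needed to recover all i.i.d. uniform laws.

Our results concern limits. They do not determine the rate of convergence when the bracketing numbers are finite. They also concern empirical means and their minimizers, and do not rule out other estimators, such as minimization over a fixed finite net. Extending Theorem 3.7 beyond Markov chains is a natural next question.

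---

# Appendix

## A Mathematical Facts about Brackets

All classes in this appendix satisfy Assumption 3.1. Let $\mathcal G^K$ be the class obtained by clipping each $g\in\mathcal G$ to $[-K,K]$, and let $\mathcal F^-=\{\mu f-f:f\in\mathcal F\}$.

**Lemma A.1.**

1. *$U(\mathcal G\cup\mathcal G')=\max\{U(\mathcal G),U(\mathcal G')\}$.*
2. *Both $|U(\mathcal G)-U(\mathcal G^K)|$ and $|\Lambda(\mathcal G,X)-\Lambda(\mathcal G^K,X)|$ are at most $\int(\Phi-K)_+\,d\mu$.*
3. *$U(\mathcal F^-)\ge0$, with equality if and only if $\mathcal F$ has finite lower brackets.*
4. *$U(\mathcal F^\pm)=0$ if and only if $\mathcal F$ has finite bracketing numbers.*

*Proof.* For part 1, covers of the two classes combine into a cover of their union, and a cover of the union restricts to each class.

For part 2, clipping changes each function by at most $(\Phi-K)_+$ pointwise. Covers pass between $\mathcal G$ and $\mathcal G^K$ by taking images and preimages. Both bounds follow from (1) and (2).

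For part 3, every member of $\mathcal F^-$ has mean zero, so $U(\mathcal F^-)\ge0$. Suppose equality holds, and take a finite cover whose suprema $u_i$ satisfy $\mu u_i\le\epsilon$. If $\mu f-f$ is in subclass $i$, then $\ell=\epsilon\lfloor\mu f/\epsilon\rfloor-u_i$ satisfies $\ell\le f$ and $\mu(f-\ell)\le2\epsilon$. Only finitely many such $\ell$ occur, because $|\mu f|\le\mu\Phi$. Conversely, group the functions by their lower brackets $\ell_i$. On group $i$ we have $\mu f-f\le\mu\ell_i+\epsilon-\ell_i$, and the right side has mean $\epsilon$.

Part 4 follows from part 1 and from part 3 applied to $\mathcal F$ and $-\mathcal F$. ∎

The next lemma is a one-sided form of the partition argument in [14, Lemma 2.2].

**Lemma A.2.** *Suppose $|g|\le K$ for all $g\in\mathcal G$. For every finite measurable partition $\pi$ of $\mathcal X$,*
$$\sup_{g\in\mathcal G}\ \sum_{A\in\pi:\,\mu(A)>0}\mu(A)\operatorname*{ess\,sup}_A g\ \ge\ U(\mathcal G).$$

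*Proof.* Fix $\epsilon>0$ and ignore the null cells. Group the functions according to the integers $v_A=\lceil\epsilon^{-1}\operatorname{ess\,sup}_Ag\rceil$, $A\in\pi$. There are finitely many groups. By countability, the supremum over a group is at most $\epsilon v_A$ almost everywhere on $A$. Its integral therefore exceeds the left side of the display by at most $\epsilon$. Let $\epsilon\to0$. ∎

We now construct one digit. A measurable set $E$ is *independent of* $\pi$ if $\mu(E\cap A)=\mu(E)\mu(A)$ for all $A\in\pi$. We write $\mu(g\mid E)$ for the mean of $g$ conditioned on $E$.

**Lemma A.3.** *Let $\mu$ be nonatomic, and suppose $|g|\le K$ for all $g\in\mathcal G$, where $K\ge1$. Let $\pi$ be a finite partition into cells of positive measure, and let $0<\delta\le1/2$. Then there are disjoint sets $E_1,\dots,E_M$ of positive measure, each independent of $\pi$, and functions $g_1,\dots,g_M\in\mathcal G$ such that*
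$$\delta/2\le\sum_{a=1}^M\mu(E_a)\le\delta,\qquad \mu(g_a\mid E_a)\ge U(\mathcal G)-4K\delta\quad\text{for all }a.$$

*Proof.* Call $E$ *good* if it has positive measure, is independent of $\pi$, and satisfies $\mu(g\mid E)\ge U(\mathcal G)-4K\delta$ for some $g\in\mathcal G$.

Let $D$ be independent of $\pi$ with $d=\mu(D)<\delta$. We claim that $\mathcal X\setminus D$ contains good sets of arbitrarily small measure. Apply Lemma A.2 to the partition formed by $D$ and the sets $A\setminus D$, $A\in\pi$. Since $\mu(A\setminus D)=(1-d)\mu(A)$, there is $g\in\mathcal G$ with
$$(1-d)s+dK\ge U(\mathcal G)-\delta,\qquad\text{where } s=\sum_{A\in\pi}\mu(A)s_A,\quad s_A=\operatorname*{ess\,sup}_{A\setminus D}g.$$
As $s\ge-K$, it follows that $s\ge U(\mathcal G)-\delta-2K\delta$.

Each set $\{x\in A\setminus D:g(x)>s_A-\delta\}$ has positive measure. Since $\mu$ is nonatomic and $\pi$ is finite, for all small $\theta>0$ each of these sets has a subset of measure exactly $\theta\mu(A)$. The union $E$ of these subsets has measure $\theta$ and is independent of $\pi$. Also
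$$\mu(g\mid E)\ge s-\delta\ge U(\mathcal G)-4K\delta.$$
This proves the claim.

By Zorn's lemma, there is a maximal family of disjoint good sets with total measure at most $\delta$. It is countable, so its union $D$ is measurable and independent of $\pi$. If $\mu(D)<\delta$, the claim would let us enlarge the family. Hence $\mu(D)=\delta$, and some finite subfamily has total measure at least $\delta/2$. ∎

## B Proofs on the Worst-Case Limit

### B.1 The Lower Bound with a General Holding Process

A *holding process* is a stationary sequence $W=(W_t)_{t\in\mathbb Z}$ in $[0,1]$ that satisfies two conditions:

- **(a)** Each $W_t$ is uniformly distributed.
- **(b)** For every $n$, there is an event $R_n$ of positive probability on which $W_1=\dots=W_n$, and $W_1$ is uniform conditionally on $R_n$.

Assume in this subsection that $\mu$ is nonatomic. We build a process $X$ from $\mathcal G$ and $W$.

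**Coding.** Set $\delta_l=1/(l+1)$, and let $K_l$ be one plus the exponent of $2$ in $l$. Then
$$\sum_{l:\,K_l=K}\delta_l=\infty\qquad\text{for every integer }K\ge1. \tag{3}$$
Given $\xi_1,\dots,\xi_{l-1}$, apply Lemma A.3 to $\mathcal G^{K_l}$, to $\delta_l$ and to the partition that these digits generate. For $l=1$, use the trivial partition. Denote the resulting sets and functions by $E_{l,a}$ and $g_{l,a}$. Define $\xi_l=a$ on $E_{l,a}$ and $\xi_l=0$ elsewhere.

Each value of $\xi_l$ has positive probability, and $\xi_l$ is independent of the earlier digits. Hence the next partition again has cells of positive measure, and the induction continues. Write $\xi=(\xi_l)_{l\ge1}$.

**Holding.** Take independent copies $(W^l,(R^l_n)_n)$, $l\ge1$, of the holding process and its events. Choose measurable maps $q_l$ that send the uniform law to the law of $\xi_l$. Set $\eta^l_t=q_l(W^l_t)$ and $\eta_t=(\eta_t^l)_{l\ge1}$. Since the digits are independent, $\eta_t$ has the law of $\xi$ under $\mu$.

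**Decoding.** Let $V_t$ be i.i.d. uniform variables, independent of everything above. Since $\mathcal X$ is standard Borel, there is a measurable map $\Psi$ such that $\Psi(y,V_t)$ has the regular conditional law $\mu(\cdot\mid\xi=y)$. Define
$$X_t=\Psi(\eta_t,V_t). \tag{4}$$
Then $(\eta_t,X_t)$ has the law of $(\xi(x),x)$ for $x\sim\mu$. In particular, $X$ is stationary with marginal $\mu$, and $\xi(X_t)=\eta_t$ almost surely.

**Theorem B.1.** *Under conditions (a) and (b), the process (4) satisfies $E\sup_{g\in\mathcal G}P_ng\ge U(\mathcal G)$ for every $n$.*

*Proof.* Fix $n$ and an integer $K\ge1$, and let $Z=\sup_{g\in\mathcal G^K}P_ng$. For $l$ with $K_l=K$ and each nonzero value $a$ of $\xi_l$, define
$$B_{l,a}=R^l_n\cap\{\eta^l_1=a\},\qquad B_l=\bigcup_{a\ge1}B_{l,a}.$$
The events $B_l$ are independent. By (b) and Lemma A.3,
$$P(R_n)\,\delta_l/2\le P(B_l)\le\delta_l.$$

Fix $1\le t\le n$. Conditionally on $R_n^l$, the variable $W_t^l=W_1^l$ is uniform, and the other copies and $V_t$ are unaffected. Thus conditioning on $R_n^l$ does not change the law of $(\eta_t,X_t)$. Moreover, $B_{l,a}=R_n^l\cap\{\eta_t^l=a\}$. It follows that, given $B_{l,a}$, the variable $X_t$ has law $\mu(\cdot\mid E_{l,a})$. Since $Z\ge P_ng_{l,a}$,
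$$E[Z\mathbf 1_{B_l}]\ge\sum_{a\ge1}P(B_{l,a})\,\mu(g_{l,a}\mid E_{l,a})\ge\big(U(\mathcal G^K)-4K\delta_l\big)P(B_l). \tag{5}$$

Let $N_L=\sum_{l\le L,\,K_l=K}\mathbf 1_{B_l}$ and $m_L=EN_L$. By (3), $m_L\to\infty$. By independence, $\operatorname{Var}N_L\le m_L$. Since $|Z|\le K$,
$$\big|EZ-E[ZN_L]/m_L\big|\le K\,E|N_L/m_L-1|\le Km_L^{-1/2}.$$
Summing (5) and using $\sum_l\delta_l^2\le1$ gives $E[ZN_L]/m_L\ge U(\mathcal G^K)-4K/m_L$. Letting $L\to\infty$, we obtain $EZ\ge U(\mathcal G^K)$.

Finally, let $K\to\infty$. Clipping changes the expected supremum by at most $\int(\Phi-K)_+d\mu$, and Lemma A.1(2) gives $U(\mathcal G^K)\to U(\mathcal G)$. ∎

### B.2 Proof of Theorem 3.3

**Part 1.** Take a finite cover of $\mathcal G$, with suprema $u_1,\dots,u_m$. By the ergodic theorem,
$$\sup_gP_ng\le\max_iP_nu_i\to\max_i\mu u_i\quad\text{a.s.}$$
Take the infimum over covers.

By part 1, equation (1) and Theorem B.1, it remains to find holding processes for which (4) has the stated dependence properties.

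**Part 2.** We may assume that $\mu$ is nonatomic. Otherwise, work on $\mathcal X\times[0,1]$ with the product of $\mu$ and Lebesgue measure, and then project the process to $\mathcal X$. This leaves (2) unchanged and cannot increase $\rho^*$. Replacing $r(k)$ by $\min\{1/k,r(1),\dots,r(k)\}$, we may also assume that $r$ is nonincreasing, at most one, and tends to zero.

Let $\mathcal J$ be the collection of nonempty finite subsets of $\mathbb Z$. For $i\ge1$, let $J_i$ be the set of positions of the ones in the binary expansion of $2i-1$, so that $J_1=\{0\}$. Every $J\in\mathcal J$ is a translate of exactly one $J_i$. Every nonempty proper subset of $J_i$ is a translate of some $J_{i'}$ with $i'<i$. Define
$$\kappa_1=1,\qquad \kappa_i=\kappa_{i-1}\,\frac{2^{-i}\,r(\operatorname{diam}J_i)}{|J_i|}\quad(i\ge2), \tag{6}$$
and put $\kappa(J)=\kappa_i$ for every translate $J$ of $J_i$. The sequence $\kappa_i$ decreases, and
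$$\sum_{J\ni t}\kappa(J)=\sum_i|J_i|\kappa_i<\infty.$$

Take a Poisson process of points $(J,u,w)\in\mathcal J\times[0,1]^2$ with intensity $\kappa(J)\,du\,dw$. Almost surely, each time $t$ belongs to the set $J$ of only finitely many points. Let $W_t$ be the value $w$ of the one with the smallest $u$. If there is no such point, let $W_t=W'_t$, where the $W'_t$ are additional independent uniform variables. The sequence $W$ is stationary.

*Checking conditions (a) and (b).* The values $w$ are uniform and independent of the sets $J$ and priorities $u$, which gives (a). Let $R_n$ be the event that exactly one point has $J\cap\{1,\dots,n\}\ne\emptyset$, and that this point has $J=\{1,\dots,n\}$. It has positive probability, because the points meeting $\{1,\dots,n\}$ have finite total intensity. It does not involve the values $w$, which gives (b).

*Checking the mixing rate.* Combine the Poisson processes of all copies $W^l$ into one Poisson process $\Pi$. Its points are $(J,z)$ with $z=(l,u,w)$. Its intensity is the σ-finite measure $\mathfrak m=\kappa\otimes\nu$, where $\nu$ is the product of counting measure and Lebesgue measure.

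For $S\subset\mathbb Z$, let $\mathcal L_S$ be the closed subspace of $L^2(\mathfrak m)$ consisting of the functions $\varphi(J\cap S,z)$ with $\varphi(\emptyset,\cdot)=0$. Let $S$ and $T$ be at distance at least $k\ge1$. We first show that
$$|\langle\varphi,\psi\rangle|\le r(k)\,\|\varphi\|\,\|\psi\|\qquad(\varphi\in\mathcal L_S,\ \psi\in\mathcal L_T). \tag{7}$$

Put $a(A)=\|\varphi(A,\cdot)\|_{L^2(\nu)}$ and $b(B)=\|\psi(B,\cdot)\|_{L^2(\nu)}$. Keeping only the sets contained in $S$, we have
$$\|\varphi\|^2\ge\sum_{A\in\mathcal J,\,A\subset S}\kappa(A)a(A)^2.$$
Let $\mathcal J_i$ consist of the translates of $J_i$ that meet both $S$ and $T$. It is empty unless $\operatorname{diam}J_i\ge k$. For $J\in\mathcal J_i$, the set $A=J\cap S$ is a nonempty proper subset of $J$, so $\kappa(A)\ge\kappa_{i-1}$. Each such $A$ arises from at most $|J_i|$ translates. Therefore
$$\sum_{J\in\mathcal J_i}a(J\cap S)^2\le\frac{|J_i|}{\kappa_{i-1}}\|\varphi\|^2,$$
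and the same bound holds for $b$ and $\psi$. By Cauchy–Schwarz and (6),
$$|\langle\varphi,\psi\rangle|\le\sum_i\kappa_i\sum_{J\in\mathcal J_i}a(J\cap S)\,b(J\cap T)\le\|\varphi\|\,\|\psi\|\sum_{i:\,\operatorname{diam}J_i\ge k}2^{-i}r(\operatorname{diam}J_i).$$
This proves (7).

We next use the Fock space identity [22, Theorem 1.1]. For square-integrable functions $Y,Y'$ of a Poisson process with σ-finite intensity $\mathfrak m$, it states that
$$\operatorname{Cov}(Y,Y')=\sum_{j\ge1}\frac1{j!}\langle \tau_jY,\tau_jY'\rangle_{L^2(\mathfrak m^j)}. \tag{8}$$
Here $\tau_jY(y_1,\dots,y_j)=E[D_{y_1}\cdots D_{y_j}Y]$, and $D_yY$ is the change in $Y$ when the point $y$ is added.

Let $F$ and $F'$ be square-integrable functions of $(X_t)_{t\in S}$ and $(X_t)_{t\in T}$, and set $Y=E[F\mid\Pi]$ and $Y'=E[F'\mid\Pi]$. Given $\Pi$, the variables $F$ and $F'$ depend on disjoint sets of independent auxiliary uniform variables. Hence $\operatorname{Cov}(F,F')=\operatorname{Cov}(Y,Y')$.

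Integrating out the auxiliary variables shows that $Y$ depends on $\Pi$ only through the pairs $(J\cap S,z)$ with $J\cap S\ne\emptyset$. So $\tau_jY$ depends on each argument only through this pair, and it vanishes if some argument has $J\cap S=\emptyset$. That is, $\tau_jY\in\mathcal L_S^{\otimes j}$. Likewise, $\tau_jY'\in\mathcal L_T^{\otimes j}$.

Let $Q_S$ and $Q_T$ be the orthogonal projections onto $\mathcal L_S$ and $\mathcal L_T$. By (7), $\|Q_SQ_T\|\le r(k)$, and hence $\|(Q_SQ_T)^{\otimes j}\|\le r(k)^j\le r(k)$. Now (8) and Cauchy–Schwarz give
$$|\operatorname{Cov}(F,F')|\le r(k)\sqrt{\operatorname{Var}Y\operatorname{Var}Y'}\le r(k)\sqrt{\operatorname{Var}F\operatorname{Var}F'}.$$
Thus $\rho^*(k)\le r(k)$. Since $r(k)\to0$, the process is ergodic.

**Part 3.** Let $W$ be the stationary chain that keeps its value with probability $\lambda$ and otherwise draws a fresh uniform value.

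*Checking conditions (a) and (b).* Condition (a) is clear. For (b), let $R_n$ be the event that no fresh value is drawn at times $2,\dots,n$. It has probability $\lambda^{n-1}$ and is independent of $W_1$.

*Checking the spectral gap.* The sequence $(\eta_t)$ is a Markov chain. Its transition operator $T_\lambda$ is the usual noise operator on a product space [23, Chapter 8], which we regard as acting on $L^2(\sigma(\xi))\subset L^2(\mu)$. For a finite set $I$ and mean-zero functions $\varphi_l$, it multiplies $\prod_{l\in I}\varphi_l(\xi_l)$ by $\lambda^{|I|}$. These products are orthogonal for different $I$ and span a dense subspace. So $T_\lambda$ is self-adjoint and has norm at most $\lambda$ on mean-zero functions.

Since $\eta_t=\xi(X_t)$ and $V_{t+1}$ is drawn independently, $X$ is a Markov chain. Its transition operator is $QT_\lambda Q$, where $Q$ is conditional expectation given $\xi$. This operator is also self-adjoint and has norm at most $\lambda$ on mean-zero functions. Hence $X$ is reversible and ergodic. ∎

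### B.3 Proof of Theorem 3.5

We have $\Delta_n(\mathcal F)=\sup_{g\in\mathcal F^\pm}P_ng$. By Lemma A.1(4), statement 1 is equivalent to $U(\mathcal F^\pm)=0$. It therefore implies statement 2, by Theorem 3.3(1). The processes in statements 3 and 5 are ergodic, so statement 2 implies both. Statement 3 implies statement 4, because $\alpha\le\rho^*$.

If statement 1 fails, then $U(\mathcal F^\pm)>0$. Theorem 3.3(2) then contradicts statement 4. For nonatomic $\mu$, Theorem 3.3(3) contradicts statement 5. ∎

## C Proofs on Markov Chains

**Proof of Theorem 3.7.** If $\beta(k)\to0$, the conclusion is the Nobel–Dembo theorem stated in Remark 3.6. Suppose that $\beta(k)\not\to0$. We use two known facts [17, Sections 3 and 4]:

- A stationary α-mixing process has either $\beta(k)\to0$ or $\beta(k)=1$ for all $k\ge1$.
- For a stationary Markov chain, $\beta(k)$ is the total variation distance between the law of $(X_0,X_k)$ and $\mu^2=\mu\otimes\mu$.

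Thus the law of $(X_0,X_k)$ is singular to $\mu^2$ for every $k\ge1$. If $x$ were an atom of $\mu$, then α-mixing would give $P(X_0=X_k=x)>0$ for large $k$, contradicting singularity. So $\mu$ is nonatomic and the diagonal is $\mu^2$-null. Consequently, there is a $\mu^2$-null set $N$ with $P((X_s,X_t)\in N)=1$ for all $s,t$.

For $j\ge1$, let $\nu_j$ be the sum of $\mu^2$ and the laws of $(X_s,X_t)$ over $1\le s,t\le j$. This is a finite measure, so there is a finite union $B_j$ of measurable rectangles with $\nu_j(B_j\triangle N)\le4^{-j}$. Choose a finite partition $\pi_j$ of $\mathcal X$ such that $B_j$ is a union of products of cells.

Let $\mathcal C_j$ be the finite family of unions $C$ of cells of $\pi_j$ that satisfy $C\times C\subset B_j$. Let $\mathcal F$ consist of the indicators of the sets in $\bigcup_j\mathcal C_j$. Since $\mu^2(B_j)\le4^{-j}$, every $C\in\mathcal C_j$ has $\mu(C)\le2^{-j}$.

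*Failure along $X$.* With probability at least $1-4^{-j}$, all pairs $(X_s,X_t)$ with $1\le s,t\le j$ lie in $B_j$. In that case the union of the cells visited by $X_1,\dots,X_j$ belongs to $\mathcal C_j$. By the Borel–Cantelli lemma, this happens for all large $j$ almost surely. For each $n$ we then have $\Delta_n(\mathcal F)\ge1-2^{-j}$ for all large $j$, so $\Delta_n(\mathcal F)=1$.

*Convergence for i.i.d. data.* Now let the $X_t$ be independent. For every $J$,
$$\sup_{j>J}\ \sup_{C\in\mathcal C_j}(P_n\mathbf 1_C)^2\le\frac1n+\frac1{n^2}\sum_{s\ne t}\sum_{j>J}\mathbf 1_{B_j}(X_s,X_t).$$
The right side has expectation at most $1/n+4^{-J}$. The remaining family $\bigcup_{j\le J}\mathcal C_j$ is finite, so the law of large numbers applies to it. Therefore $\limsup_nE\Delta_n(\mathcal F)\le2\cdot2^{-J}$. Letting $J\to\infty$ and using (1), we conclude that $\Delta_n(\mathcal F)\to0$ almost surely. ∎

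## D Proofs on Learning

**Proof of Corollary 5.1.** Suppose $\mathcal F$ has finite lower brackets. By Lemma A.1(3) and Theorem 3.3(1), $\sup_f(\mu f-P_nf)\to0$ almost surely along every ergodic process. This gives
$$\liminf_n\inf_{f\in\mathcal F_c}P_nf\ge\inf_{f\in\mathcal F_c}\mu f.$$
The matching upper bound follows from the ergodic theorem applied to individual functions.

Conversely, suppose that $u=U(\mathcal F^-)>0$. The means $\mu f$ are bounded, so $\mathcal F$ is a finite union of nonempty slices $\{f:c\le\mu f<c+u/2\}$. By Lemma A.1(1), some slice $\mathcal S$ has $U(\mathcal S^-)=u$. Theorem 3.3 provides a process in the given family with $\sup_{f\in\mathcal S}(\mu f-P_nf)\to u$. Along this process, almost surely,
$$\limsup_n\inf_{f\in\mathcal F_c}P_nf\le c-u/2<\inf_{f\in\mathcal F_c}\mu f.$$
So ERM is not strictly consistent. ∎

**Proof of Corollary 5.2.** Let $\mathcal G=\{-\mathbf 1\{h\ne h^*\}:h\in\mathcal H_c\}$. The supremum over a subclass equals $-1$ where all its classifiers are wrong, and $0$ elsewhere. Thus $U(\mathcal G)\le0$, and $U(\mathcal G)<0$ exactly when the sets in statement 1 exist.

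If they exist, every ergodic process almost surely visits each of them. This proves the conclusion of statement 1 and excludes statement 2.

Otherwise $U(\mathcal G)=0$, and Theorem 3.3(2) gives a process with $E\sup_gP_ng\ge0$ for all $n$. The supremum is nonpositive, so it is zero almost surely. It is attained, because $P_ng$ takes only finitely many values. This proves statement 2. ∎
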